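# The Price of Acceleration for the Worst Agent in Distributed Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the gradient noise in a network of $N$ agents can reach a single agent. The local objectives are $L$-smooth and strongly convex with condition number $\kappa>1$, and the noise is independent, unbiased and of bounded variance. The distributed accelerated stochastic gradient method (D-ASG) is known to combine an accelerated rate with an *average* variance that does not grow with $N$. We show that this guarantee cannot hold agent by agent. For large $\kappa$, on suitably weighted cubic expanders with $N$-dimensional quadratic objectives and stationary Gaussian noise, the variance of one agent grows at least like $N^{1-O(\kappa^{-1/4})}$.

We then determine the trade-off for all linear time-invariant methods with finite memory, one gradient and one communication per iteration, and coefficients independent of $N$. Fix $s\in(0,1]$ and require worst-agent variance at most $N^{1-s+o(1)}$. The fastest such method reaches the fixed point of distributed gradient descent with stepsize $1/(2L)$ in $\Theta(\kappa^{\theta(s)})$ iterations per digit, where
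$$\theta(s)=\frac{\pi}{2(\pi-\arcsin s)}.$$
Thus size-independent robustness rules out acceleration, variance $\sqrt N$ allows $\kappa^{3/5}$, and full acceleration forces variance almost linear in $N$. The lower bound uses noise whose law depends on time and on the query point. It also covers exact methods, with the inverse spectral gap in place of $\kappa$. The upper bound is attained by a momentum of fractional order.

## 1 Introduction

In a sensor network, a team of robots or a collection of devices training a model, each unit acts on its own copy of the decision variable. A guarantee for the average copy can hide a large error at one unit. We consider agents $1,\dots,N$ on a connected undirected graph who aim to solve
$$\min_{x\in\mathbb R^d}\ \frac1N\sum_{i=1}^N f_i(x). \tag{1}$$
Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and is available to agent $i$ alone. We write $\kappa=L/\mu$ and use the noise model of Fallah, Gürbüzbalaban, Ozdaglar, Şimşekli and Zhu (2022).

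**Assumption 1.** *When agent $i$ queries a point $y$ at iteration $k$, it receives $\nabla f_i(y)+w_i^{(k)}$, where $w_i^{(k)}$ is a function of $y$ and a random seed. The seeds are independent across agents and iterations, and need not be identically distributed. For every $y$, we have $\mathbb E w_i^{(k)}=0$ and $\mathbb E\|w_i^{(k)}\|^2\le\sigma^2$.*

The distributed gradient method of Nedić and Ozdaglar (2009), with a small constant stepsize $\alpha$, converges linearly to a point $x^\infty$ near the solution of (1) (Yuan et al., 2016). Fallah et al. (2022) analyzed its stochastic version (D-SG) and its version with Nesterov momentum (D-ASG). They proved that momentum lowers the number of iterations per digit from $O(1/(\alpha\mu))$ to $O(1/\sqrt{\alpha\mu})$. They measured robustness by the average variance
$$J_\infty=\frac1{\sigma^2N}\limsup_{k\to\infty}\sum_{i=1}^N\operatorname{Var}\big(x_i^{(k)}\big),$$
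and bounded it by $O(\alpha/\mu)$ for D-SG and $O(\sqrt\alpha/\mu^{3/2})$ for D-ASG. None of these bounds grows with the network. Their bounds for an individual agent, however, contain terms proportional to $N$ for both methods. We ask whether this factor can be removed, either by a better analysis or by a better method.

The trade-off between rate and variance is well studied for a single agent (Aybat et al., 2020; Van Scoy and Lessard, 2021; Mohammadi et al., 2022). On networks, recent work has improved the complexity of accelerated stochastic methods (Sun and Yuan, 2026; Kluger et al., 2026). It has also sharpened the steady-state analysis of D-SG (Versini et al., 2026) and of gradient tracking (Alghunaim et al., 2026). The lower bounds of Scaman et al. (2017) for (1), and of Sadiev et al. (2021) for its penalized form, limit the rate alone. To our knowledge, no earlier lower bound ties the rate to the variance of the worst agent.

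| Method | Rate gap $1-\rho$ | Worst-agent variance as $N\to\infty$ |
|---|---|---|
| D-SG (Fallah et al., 2022) | $\alpha\mu$ | $O(N)$ |
| D-ASG (Fallah et al., 2022) | $\Theta(\sqrt{\alpha\mu})$ | $O(N)$ |
| **D-SG, Proposition 2** | $\alpha\mu$ | $O(1)$ |
| **D-ASG, Theorem 3** | $\Theta(\sqrt{\alpha\mu})$ | $\Omega(N^{1-O(\kappa^{-1/4})})$ on quadratics |
| **Any one-round linear method, Theorem 4** | at most $500(\alpha\mu)^{\theta(s)}$ | if at most $N^{1-s+o(1)}$ |
| **Fractional momentum, Theorem 5** | $\Omega_s((\alpha\mu)^{\theta(s)})$ | $O(N^{1-s})$ |

*Table 1: Results for methods that converge to $x^\infty$, with $\alpha$, $\mu$, $L$ and $\sigma$ fixed as $N$ grows. Section 2 defines the networks and methods considered.*

**Contributions.** First, we show that the factor $N$ can be dropped for D-SG but is almost necessary for D-ASG when $\kappa$ is large. Our example has degree three, a spectral gap independent of $N$, quadratic objectives in dimension $N$ with a common minimizer, and additive Gaussian noise that is i.i.d. in time.

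Second, we prove a lower bound for every linear time-invariant method that has finite memory, evaluates one gradient per iteration, and has coefficients independent of $N$. It allows several communication rounds per iteration and a separately filtered output. It applies to exact and inexact methods. The hard instances are scalar and piecewise quadratic, and use the dependence of the noise on time and query point that Assumption 1 permits.

Third, for methods that converge to $x^\infty$, we match the lower bound at every $s\in(0,1]$, up to a factor in the rate that depends only on $s$. The upper bound holds for all smooth strongly convex objectives and all connected networks.

**Other related work.** Growth of disturbances with network size is known in control as string instability (Seiler et al., 2004; Farnam and Sarlette, 2018), loss of coherence (Bamieh et al., 2012) and scale fragility (Tegling et al., 2022). Those works concern integrator agents with relative feedback. In our setting, both the convergence rate and the Euclidean gain from errors to iterates are uniform in $N$.

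We borrow several tools. Transfer functions of distributed methods appear in Sundararajan et al. (2018), and bounding convergence factors by potential theory is classical (Nevanlinna, 1993). The complex modes in our lower bound are analogues of the $\ell_p$ spectrum of a tree (Figà-Talamanca and Picardello, 1983). Lemma 7 is a weighted $\ell_2$ counterpart of the sector angle $\arcsin|1-2/p|$ of symmetric Markov generators on $L^p$ (Liskevich and Perelmuter, 1995). The upper bound uses fractional differences (Lubich, 1986) and the multipliers of Zames and Falb (1968), in the exponentially weighted form of Lessard et al. (2016).

**Notation.** The class of $\mu$-strongly convex, $L$-smooth functions is $\mathcal S_{\mu,L}$. We stack local variables as $x=(x_1,\dots,x_N)$, set $F(x)=\sum_if_i(x_i)$, and write $\tilde\nabla F$ for its noisy gradient. We let $\operatorname{Var}(x)=\mathbb E\|x-\mathbb Ex\|^2$ and $a_+=\max(a,0)$. Coordinate vectors are denoted $\mathbf e_i$.

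## 2 Distributed Stochastic Gradient Methods and Worst-Agent Robustness

A *network* is a symmetric stochastic matrix $W$ with positive diagonal whose graph is connected. Its eigenvalues are $1=\lambda_1^W>\lambda_2^W\ge\dots\ge\lambda_N^W$, and $\mathcal W=W\otimes I_d$. For $\gamma\in(1/2,1]$, let $\mathcal N_\gamma$ be the set of networks, of any size, with $\lambda_N^W\ge1/2$ and $\lambda_2^W\le\gamma$. The class $\mathcal N_1$ places no condition on the spectral gap.

### 2.1 D-SG and D-ASG

D-ASG is the iteration
$$x^{(k+1)}=\mathcal Wy^{(k)}-\alpha\tilde\nabla F(y^{(k)}),\qquad y^{(k)}=(1+\beta)x^{(k)}-\beta x^{(k-1)}, \tag{2}$$
with $\beta=(1-\sqrt{\alpha\mu})/(1+\sqrt{\alpha\mu})$. D-SG is (2) with $\beta=0$. Their common fixed point $x^\infty$ is the unique solution of
$$(I-\mathcal W)x^\infty+\alpha\nabla F(x^\infty)=0. \tag{3}$$
To cover exact methods, for $\alpha=0$ we let $x^\infty$ consist of $N$ copies of the minimizer of (1).

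For $W\in\mathcal N_1$ and $0<\alpha\le1/(2L)$, Fallah et al. (2022) show that the noiseless squared error of D-ASG is $O((1-\sqrt{\alpha\mu})^k)$ and that
$$\limsup_{k\to\infty}\sum_{i=1}^N\operatorname{Var}(x_i^{(k)})\le\frac{2N\sigma^2\sqrt\alpha}{\mu^{3/2}}. \tag{4}$$

### 2.2 Dynamical system representation

A *linear method with $K$ rounds* is a recursion
$$\xi_{k+1}=A(\mathcal W)\xi_k+B(\mathcal W)\tilde\nabla F(y^{(k)}),\quad y^{(k)}=C(\mathcal W)\xi_k,\quad x^{(k)}=E(\mathcal W)\xi_k,\quad \xi_0=0. \tag{5}$$
Here $A$ is a square matrix of any finite size, $B$ is a column, and $C,E$ are rows. Their entries are real polynomials, and $A$ and $BC$ have degree at most $K\ge1$. The coefficients may depend on $\alpha,\mu,L,\gamma$, but not otherwise on the network. D-SG and D-ASG have this form with $K=1$. The form also includes EXTRA, gradient tracking, and constant-parameter methods with Chebyshev mixing.

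### 2.3 Convergence rate and robustness

**Definition 1.** *A linear method has rate $\rho\in(0,1)$ on $\mathcal N_\gamma$ if there is a constant $C_0$ such that, for all $W\in\mathcal N_\gamma$ and all scalar objectives $f_i(x)=\frac\mu2x^2-b_ix$, the noiseless iterates satisfy*
$$\|x^{(k)}-x^\infty\|+\|y^{(k)}-x^\infty\|\le C_0\rho^k\|b\|.$$
*Its worst-agent robustness and its size exponent on $\mathcal N_\gamma$ are*
$$J_N^{\max}=\sup\ \frac1{\sigma^2}\limsup_{k\to\infty}\max_i\operatorname{Var}(x_i^{(k)}),\qquad \chi=\limsup_{N\to\infty}\frac{\log J_N^{\max}}{\log N}.$$
*The supremum is over networks in $\mathcal N_\gamma$ with at most $N$ agents, all dimensions, all $f_i\in\mathcal S_{\mu,L}$, and all noise satisfying Assumption 1.*

Requiring the rate only on the simplest quadratics makes our lower bound stronger. Note that a bound on $J_\infty$ that is uniform in $N$ gives only $\chi\le1$.

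### 2.4 Analysis of distributed stochastic gradient

An elementary contraction argument in the maximum norm shows that the bound of Fallah et al. (2022) on $J_\infty$ holds at each agent.

**Proposition 2.** *Let $W\in\mathcal N_1$ and $0<\alpha\le1/(2L)$. Under Assumption 1, D-SG satisfies*
$$\max_i\mathbb E\|x_i^{(k)}-x_i^\infty\|^2\le(1-\alpha\mu)^{2k}\max_i\|x_i^{(0)}-x_i^\infty\|^2+\frac{\alpha\sigma^2}{\mu(2-\alpha\mu)}.$$

### 2.5 Analysis of D-ASG on quadratic objectives

With momentum, errors travel as weakly damped waves. Differences in local curvature can guide the noise of each agent to one chosen agent.

**Theorem 3.** *Let $\kappa\ge10^6$ and $0<\alpha\le1/(2L)$. Take any connected $3$-regular graph with Laplacian $\Delta$, the network $W=I-\alpha\sqrt{\mu L}\,\Delta$, and any agent $i$. There are quadratics $f_1,\dots,f_N\in\mathcal S_{\mu,L}$ on $\mathbb R^N$, all minimized at $0$, and additive Gaussian noise, i.i.d. in time and satisfying Assumption 1, for which D-ASG has*
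$$\lim_{k\to\infty}\operatorname{Var}(x_i^{(k)})\ \ge\ \frac{\sigma^2\sqrt\alpha}{40000\,\kappa\,\mu^{3/2}}\sum_{j=1}^N\exp\!\big(-52\kappa^{-1/4}\operatorname{dist}(i,j)\big).$$

A family of cubic expanders has diameter $O(\log N)$ (Hoory et al., 2006). On such a family the sum is at least $N^{1-O(\kappa^{-1/4})}$, while the spectral gap of $W$ stays bounded below. The variance of one agent then grows almost as fast as the bound (4) for the entire network. On the same instances, D-SG has variance at most $\alpha\sigma^2/\mu$ at every agent. The constants are not optimized, and the statement is informative only for large $\kappa$.

## 3 A Lower Bound for All Linear Methods

We now show that changing the method within the class (5) does not remove the effect.

**Theorem 4.** *Let $L>\mu$, $\alpha\ge0$ and $\gamma\in(1/2,1]$, and suppose that*
$$\delta:=1-\gamma+\alpha\mu>0.$$
*If a linear method with $K$ rounds has rate $\rho$ and size exponent $\chi\le1-s$ on $\mathcal N_\gamma$, where $s\in(0,1]$, then*
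$$1-\rho\le500\,K\,\delta^{\theta(s)},\qquad\theta(s)=\frac{\pi}{2(\pi-\arcsin s)}.$$

Although $W$ has real eigenvalues, the proof studies the method at complex values $\lambda$ of the eigenvalue. A method that is fast on the real spectrum must be unstable at some nearby complex $\lambda$. On a network whose layers grow geometrically, this instability amplifies any signal shared by the agents of an outer layer as it moves to the root.

Independent unbiased noise is not such a signal, so two further steps are needed. A jump in curvature turns the noise into a common drift. The dependence of the noise on the query point then lets a single coin toss switch that drift on or off.

**Full acceleration.** Suppose $\delta<1$ and $1-\rho\ge cK\sqrt\delta$ with $0<c\le1$. Since $\theta(s)\ge\frac12+\frac s{2\pi}$, Theorem 4 gives
$$\chi\ge1-\frac{2\pi\log(500/c)}{\log(1/\delta)}.$$
With $\gamma=1$, this covers every linear method as fast as D-ASG. With $\alpha=0$ and $\kappa$ fixed, it covers every exact linear method that uses the optimal $O(1/\sqrt{1-\gamma})$ rounds per digit.

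## 4 An Optimal Fractional Momentum Method

Gradient descent discretizes a first derivative in time, and Nesterov's method discretizes a second. We use a derivative of order $1+\nu$. Fix $s\in[0,1)$ and $0<\alpha\le1/L$, and set
$$m=\alpha\mu,\qquad\vartheta=\arcsin s,\qquad\nu=1-2\vartheta/\pi,$$
so that $\theta(s)=1/(1+\nu)$. Expand $(1-z)^\nu=1-\sum_{j\ge1}a_jz^j$, where $a_j\ge0$ and $\sum_ja_j=1$.

For $v\in\mathbb C$ let $\Lambda(v)=\operatorname{Re}v-\tan\vartheta\,|\operatorname{Im}v|$. If $|z|\le1$ and $z\ne1$, then $|\arg(1-z)^\nu|<\pi/2-\vartheta$, so $\Lambda((1-z)^\nu)>0$. Hence
$$c_s:=\tfrac1{16}\min\{\Lambda((1-z)^\nu):\ |z|\le1,\ |1-z|^\nu\ge\tfrac12\}\in(0,\tfrac1{16}].$$
Every $v=(1-z)^\nu$ with $|z|<1$ has $\operatorname{Re}v\le2$ and therefore satisfies
$$\Lambda(v)>8c_s(\operatorname{Re}v-\tfrac12)_+. \tag{6}$$

Define
$$r=1-(c_sm/4)^{\theta(s)},\qquad M(z)=1-\sum_{j=1}^Ta_j(rz)^j.$$
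As $T\to\infty$, $M(z)$ tends to $(1-rz)^\nu$ uniformly on $|z|\le r^{-1/2}$. Choose $T$ so that $M(1)\le2(1-r)^\nu$ and (6) holds for $v=M(z)$ on the circle $|z|=r^{-1/2}$. Finally, set
$$c=\frac{2(1-r)M(1)}m\in[c_s/2,c_s],\qquad\sum_{j=1}^{T+1}b_jz^j=1-(1-rz)M(z),\qquad\bar b=\sum_jb_j=1-\frac{cm}2.$$
The method starts from $x^{(k)}=0$ for $k\le0$ and iterates
$$y^{(k)}=\frac1{\bar b}\sum_{j=1}^{T+1}b_jx^{(k+1-j)},\qquad x^{(k+1)}=\big((1-c)I+c\mathcal W\big)y^{(k)}-c\alpha\tilde\nabla F(y^{(k)}). \tag{7}$$
It is a linear method with one round, and its coefficients depend only on $s$, $\alpha$ and $\mu$. For $s=0$ it is D-ASG with stepsize $c\alpha$ and weights $(1-c)I+cW$.

**Theorem 5.** *Let $s\in[0,1)$ and $0<\alpha\le1/L$. There is a constant $C_s$, depending only on $s$, such that for every network, all $f_i\in\mathcal S_{\mu,L}$ and all noise satisfying Assumption 1, method (7) obeys*
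$$\max_i\mathbb E\|x_i^{(k)}-x_i^\infty\|^2\le\frac{C_sN^{1-s}}{(\alpha\mu)^4}\Big(r^k\max_j\|x_j^\infty\|^2+\alpha^2\sigma^2\Big),\qquad k\ge1.$$
*Without noise, $\|x^{(k)}-x^\infty\|^2\le C_s(\alpha\mu)^{-3}r^k\|x^\infty\|^2$. In particular, the method has rate $\sqrt r$ and size exponent at most $1-s$.*

**Corollary 6.** *Let $L>\mu$, $0<\alpha\le1/(2L)$ and $s\in(0,1]$. Let $\rho_*(s)$ be the infimum of the rates on $\mathcal N_1$ of one-round linear methods with size exponent at most $1-s$. Then, with $c_1:=1$,*
$$\frac{c_s}8(\alpha\mu)^{\theta(s)}\le1-\rho_*(s)\le500(\alpha\mu)^{\theta(s)}.$$

**Trading off rate and worst-agent robustness.** Take $\alpha=1/(2L)$. The optimal number of iterations per digit is $\Theta(\kappa)$ when $\chi=0$, so D-SG is optimal up to a constant there. It is $\Theta(\kappa^{3/4})$ when $\chi\le1-\sqrt3/2$ is required, and $\Theta(\kappa^{3/5})$ when $\chi\le1/2$ is required. The exponent tends to $1/2$ only as the permitted $\chi$ tends to $1$.

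## 5 Conclusion

An accelerated rate and a variance independent of the network size are compatible on average over the agents. For linear time-invariant methods whose coefficients do not depend on $N$, they are incompatible at the worst agent. Corollary 6 gives the exact curve between the two exponents for methods that converge to $x^\infty$.

Our results concern the power of $N$, and we have not optimized the prefactor in Theorem 5. For exact methods we prove only the lower bound. That bound uses networks of unbounded degree and nonstationary noise; with bounded degree and stationary noise we treat only D-ASG. Nonlinear methods, multistage methods and methods tuned to $N$ lie outside (5), and their optimal trade-off is not determined here.

## Appendix A. Intermediate Results

We use three standard facts.

**(F1)** Let $Q(z,\lambda)$ be a polynomial that is monic and of positive degree in $z$, and let $R(\lambda)$ be the largest modulus of a root of $Q(\cdot,\lambda)$. Then $R$ is continuous and $\log R$ is subharmonic. This is Vesentini's theorem applied to the companion matrix (Ransford, 1995, Section 6.4).

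**(F2)** Let $u$ be subharmonic near the closed unit disc. If $u\le b$ on the disc and $u\le a\le b$ on $[-1,0]$, then $u(1/2)\le\frac15a+\frac45b$. This is the two-constant theorem (Ransford, 1995, Section 4.3). Indeed, the harmonic measure of the circle in the slit disc is $\frac4\pi\operatorname{Re}\arctan\sqrt z$, which is less than $4/5$ at $z=1/2$.

**(F3)** If $\Phi$ is convex and $1$-smooth, then (Nesterov, 2004, Theorem 2.1.5)
$$\Phi(y')\ge\Phi(y)+\langle\nabla\Phi(y),y'-y\rangle+\tfrac12\|\nabla\Phi(y')-\nabla\Phi(y)\|^2.$$

The next lemma builds a norm that emphasizes one agent and keeps $I-\mathcal W$, up to a small shift, in a sector.

**Lemma 7.** *Let $W$ be a network, $i$ an agent, $m\in(0,1]$ and $s=\sin\vartheta$ with $\vartheta\in[0,\pi/2)$. Put*
$$h=m\big((1+m)I-W\big)^{-1}\mathbf e_i,\qquad\langle u,v\rangle_h=\sum_jh_j^s\langle u_j,v_j\rangle,\qquad\mathcal B=(1+\tfrac m2)I-\mathcal W.$$
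*Then $h>0$ and $\sum_jh_j^s\le\frac2mN^{1-s}h_i^s$. For every $u\in\mathbb C^{Nd}$,*
$$|\operatorname{Im}\langle\mathcal Bu,u\rangle_h|\le\tan\vartheta\,\operatorname{Re}\langle\mathcal Bu,u\rangle_h,\qquad\|\mathcal Bu\|_h^2\le3\operatorname{Re}\langle\mathcal Bu,u\rangle_h. \tag{8}$$

**Proof.** The Neumann series gives $h>0$ and $h_i\ge m/(1+m)\ge m/2$. Also $\sum_jh_j=1$ and $Wh\le(1+m)h$ entrywise. By concavity $\sum_jh_j^s\le N^{1-s}$, which proves the first claim.

Let $v_j=h_j^{s/2}u_j$. For an edge $\{j,l\}$ put $t=\frac12\log(h_j/h_l)$, $S=\|v_j\|^2+\|v_l\|^2$ and $a=\langle v_l,v_j\rangle$. The edge contributes $W_{jl}Z$ to $\langle(I-\mathcal W)u,u\rangle_h$, where $Z=S-e^{st}a-e^{-st}\bar a$. By Cauchy–Schwarz and $|\sinh st|\le s|\sinh t|$,
$$s\operatorname{Re}Z-\sqrt{1-s^2}\,|\operatorname{Im}Z|\ge sS-2|a|\sqrt{s^2+\sinh^2st}\ge s\big(S-2\cosh t\,\|v_j\|\|v_l\|\big).$$
We have $2e^t\|v_j\|\|v_l\|\le\|v_j\|^2+e^{2t}\|v_l\|^2$, and likewise with $j,l$ exchanged and $t$ replaced by $-t$. So the last expression is at least
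$$\frac s2\Big[\Big(1-\frac{h_l}{h_j}\Big)\|v_j\|^2+\Big(1-\frac{h_j}{h_l}\Big)\|v_l\|^2\Big].$$
Multiplying by $W_{jl}$ and summing over edges gives $\frac s2\sum_j(1-(Wh)_j/h_j)\|v_j\|^2\ge-\frac{sm}2\|u\|_h^2$. The shift $m/2$ in $\mathcal B$ compensates for this term, which proves the first inequality in (8).

By Jensen's inequality, $Wh^s\le(Wh)^s\le(1+m)h^s$ entrywise, and so $\|\mathcal Wu\|_h^2\le(1+m)\|u\|_h^2\le(1+\frac m2)^2\|u\|_h^2$. Substitute $\mathcal W=(1+\frac m2)I-\mathcal B$ and expand to get $\|\mathcal Bu\|_h^2\le(2+m)\operatorname{Re}\langle\mathcal Bu,u\rangle_h$. ∎

## Appendix B. Proofs of Main Results in Section 2

### B.1 Proof of Proposition 2

We have $W_{ii}\ge\lambda_N^W\ge\alpha L$. So $x\mapsto W_{ii}x-\alpha\nabla f_i(x)$ is the gradient of a convex function and is $(W_{ii}-\alpha\mu)$-Lipschitz. By (3), the noiseless part of $x_i^{(k+1)}-x_i^\infty$ has norm at most
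$$\sum_j(W-\alpha\mu I)_{ij}\,\|x_j^{(k)}-x_j^\infty\|.$$
These coefficients are nonnegative and sum to $1-\alpha\mu$. The noise is conditionally centered, so $D_k=\max_i\mathbb E\|x_i^{(k)}-x_i^\infty\|^2$ satisfies $D_{k+1}\le(1-\alpha\mu)^2D_k+\alpha^2\sigma^2$. Iterating proves the claim. ∎

### B.2 Proof of Theorem 3

Let $\eta=\kappa^{-1/4}<1/30$ and $\varepsilon=\alpha\sqrt{\mu L}$. Then $\alpha\mu=\varepsilon\eta^2$, $\alpha L=\varepsilon\eta^{-2}$ and $\varepsilon\le\eta^2/2$. In particular $W\in\mathcal N_1$, and D-ASG is stable.

**The instance.** For each agent $j$, fix a shortest path from $i$ to $j$. Let $f_l$ have a diagonal Hessian whose $j$th entry is $\mu$ if $l$ lies on that path and $L$ otherwise. The noise of agent $j$ is an $\mathcal N(0,\sigma^2)$ multiple of $\mathbf e_j$. The coordinates evolve separately, and coordinate $j$ receives noise only at agent $j$.

Fix $j$, and let the path be $i=v_0,\dots,v_n=j$. Let $\mathsf H$ be the $N\times N$ diagonal matrix of the curvatures in coordinate $j$, and let $\mathsf A=\varepsilon\Delta+\alpha\mathsf H$. For $z=e^{\mathrm i\omega}$ put $p=1+\beta-\beta/z$ and $\phi=(z-p)/p$, so that $1\le|p|\le3$. By (2) and Parseval's identity, the limiting variance of coordinate $j$ at agent $i$ is
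$$\frac{\alpha^2\sigma^2}{2\pi}\int_{-\pi}^\pi|p|^{-2}\,\big|(\mathsf A+\phi I)^{-1}_{ij}\big|^2\,d\omega. \tag{9}$$

**A band of frequencies.** Let $u=|z-1|$, and consider the $\omega\in(0,\pi)$ with $3\varepsilon\le u^2\le(3+\eta)\varepsilon$. They form an interval of length at least $\eta\sqrt\varepsilon/4$. We have $z-p=-u^2+(1-\beta)(1-1/z)$, together with $|p-1|\le u\le2\sqrt\varepsilon$ and $1-\beta\le2\eta\sqrt\varepsilon$. Hence
$$|\phi+u^2|\le(1-\beta)u+u^3\le10\eta\varepsilon.$$
It follows that $(\mathsf A+\phi I)/\varepsilon$ equals a diagonal matrix minus the adjacency matrix. The diagonal entry is $d_{\rm on}$ on the path and $d_{\rm off}$ elsewhere, with
$$|d_{\rm on}|\le12\eta,\qquad|d_{\rm off}|\ge\tfrac67\eta^{-2}.$$

**A slowly growing solution.** Let $\Theta=1+26\eta\le2$, and give $\mathbb C^N$ the norm $\max_l|x_l|\Theta^{-\operatorname{dist}(i,l)}$. Define an affine map $x\mapsto x'$ as follows. Off the path, $x'_l=d_{\rm off}^{-1}\sum_{l'\sim l}x_{l'}$. On the path, $x'_{v_0}=1$ and, with $x'_{v_{-1}}=0$,
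$$x'_{v_{q+1}}=-x'_{v_{q-1}}+d_{\rm on}x_{v_q}-\sum_{l\sim v_q,\ l\text{ off the path}}x'_l,\qquad0\le q<n.$$

Apply the linear part of this map to a vector of norm one. Off the path, the result has modulus at most $7\eta^2\Theta^{\operatorname{dist}(i,l)}$. On the path, the terms following $-x'_{v_{q-1}}$ total at most $(12\eta+28\eta^2)\Theta^q\le13\eta\Theta^q$. The entry at $v_{q+1}$ is therefore at most $13\eta\Theta^{q+1}/(\Theta-1)=\Theta^{q+1}/2$.

The map is thus a $\frac12$-contraction, and it sends $0$ to a vector of norm one. Its fixed point $x$ has norm at most $2$ and $x_i=1$. A shortest path has no chords, so $(\mathsf A+\phi I)x$ vanishes except at $j$. There its modulus is at most $2\varepsilon(12\eta+3\Theta)\Theta^n\le13\varepsilon\Theta^n$. Consequently
$$\big|(\mathsf A+\phi I)^{-1}_{ij}\big|\ge\frac1{13\varepsilon\Theta^n}.$$

Restricting (9) to the band bounds it below by
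$$\frac{\alpha^2\sigma^2\,\eta\,\varepsilon^{-3/2}}{2\pi\cdot4\cdot9\cdot169}\,\Theta^{-2n}\ \ge\ \frac{\sigma^2\sqrt\alpha}{40000\,\kappa\,\mu^{3/2}}\,e^{-52\eta n}.$$
Summing over $j$ completes the proof. ∎

## Appendix C. Proofs of Main Results in Section 3

Throughout this appendix $d=1$, $\vartheta=\arcsin s$, $\theta=\theta(s)$ and $\lambda_0=1+\alpha\mu=\gamma+\delta$. We assume $\delta\le1/240$, since otherwise $500\delta^\theta>1$ and Theorem 4 is trivial.

### C.1 Transfer functions

Write $\tilde\nabla F(y^{(k)})=\mu y^{(k)}+e^{(k)}$ and $A_\mu=A+\mu BC$. Then
$$x^{(k)}=\sum_{j=1}^kH_j(W)e^{(k-j)},\qquad y^{(k)}=\sum_{j=1}^kG_j(W)e^{(k-j)}, \tag{10}$$
where $H_j=EA_\mu^{j-1}B$ and $G_j=CA_\mu^{j-1}B$ are scalar polynomials.

Every point of $\Sigma=[\frac12,\gamma]\cup\{1\}$ is an eigenvalue of a two-agent network in $\mathcal N_\gamma$. Taking $b$ to be an eigenvector in Definition 1 gives, uniformly for $\lambda\in\Sigma$,
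$$|H_j(\lambda)|+|G_j(\lambda)|=O(\rho^j),\qquad\sum_jH_j(\lambda)=\sum_jG_j(\lambda)=-\frac\alpha{\lambda_0-\lambda}. \tag{11}$$
For $\alpha=0$ the right side is to be read as $0$ when $\lambda<1$ and as $-1/\mu$ when $\lambda=1$. In neither case does it agree with a polynomial on $\Sigma$. Hence the degrees of the $G_j$ are unbounded.

Let
$$\mathsf T(z,\lambda)=\sum_jH_j(\lambda)z^{-j}=E(zI-A_\mu)^{-1}B=\frac{P(z,\lambda)}{Q(z,\lambda)},$$
with $P$ and $Q$ coprime. They have finitely many common zeros. Since $Q$ divides $\det(zI-A_\mu(\lambda))$, we may take it monic in $z$. Let $u(\lambda)$ be the logarithm of the largest modulus of a root of $Q(\cdot,\lambda)$. By (F1), $u$ is subharmonic.

**Lemma 8.** *We have $u\le\log\rho$ on $[\frac12,\gamma]$, $u(\lambda_0)\ge0$, and $u(\lambda)\le K\log|\lambda|+O(1)$ as $\lambda\to\infty$.*

**Proof.** For all but finitely many $\lambda$, every root of $Q(\cdot,\lambda)$ is a pole of $\mathsf T(\cdot,\lambda)$. The first claim follows from (11) and continuity. The third follows from $\|A_\mu(\lambda)\|=O(|\lambda|^K)$.

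For the second, we show that $Q(1,\lambda_0)=0$. If $\alpha>0$, then (11) gives the polynomial identity $(\lambda_0-\lambda)P(1,\lambda)=-\alpha Q(1,\lambda)$, and we set $\lambda=\lambda_0$. If $\alpha=0$, then $P(1,\cdot)$ vanishes on an interval, hence identically. Since $Q(1,1)\mathsf T(1,1)=P(1,1)$ and $\mathsf T(1,1)=-1/\mu$, we get $Q(1,1)=0$. ∎

### C.2 Layered networks

Given $t,\varepsilon>0$ and $n\ge1$, take layers $l=0,\dots,n$ of sizes $N_l=\lceil e^{2tl}\rceil$. Layer $0$ is a single agent, the root, which we label $0$. Join every agent of layer $l$ to every agent of layer $l+1$ by an edge of weight $e^{(2l+1)t}/(N_lN_{l+1})$. Let $\Delta_n$ be the weighted Laplacian and $W_n=I-\varepsilon\Delta_n$. This network has $O(e^{2tn})$ agents. We write $\mathbf 1_l$ for the indicator vector of layer $l$.

On vectors that are constant on layers,
$$((I-W_n)x)_l=p_l(x_l-x_{l+1})+q_l(x_l-x_{l-1}),\qquad p_l=\frac{\varepsilon e^{(2l+1)t}}{N_l},\quad q_l=\frac{\varepsilon e^{(2l-1)t}}{N_l}, \tag{12}$$
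except that $q_0=p_n=0$. A vector supported on layer $l$ with zero sum is an eigenvector of $I-W_n$ with eigenvalue $p_l+q_l$.

**Lemma 9.** *Let $\lambda_*=1-\zeta e^{\mathrm i\varphi}$, where*
$$|\varphi|<\vartheta,\qquad4\delta<\zeta<\frac{\sin(\vartheta-|\varphi|)}{8\sin\vartheta}. \tag{13}$$
*There are $t>0$, $\bar\tau<st$, a neighborhood $\mathcal U$ of $\lambda_*$ and an interval of values of $\varepsilon$ for which $W_n\in\mathcal N_\gamma$ for all $n$ and, for every $\lambda\in\mathcal U\setminus\Sigma$,*
$$\big|\mathbf e_0^\top(W_n-\lambda I)^{-1}\mathbf 1_n\big|\ge e^{(t-\bar\tau)n-o(n)}.$$

**Proof.** *Parameters.* Define $t>0$ and $\tau\ge0$ by
$$\tanh^2t=\frac{4\zeta}{\cos\varphi},\qquad\sinh\tau=\sin|\varphi|\,\sinh t.$$
By (13), $\tanh^2t<\frac12(1-\tan|\varphi|\cot\vartheta)\le\frac12$.

We claim that $\tau<st$. This is clear for $s=1$. For $s<1$ we have $\tan|\varphi|\cot\vartheta<1-2\tanh^2t\le1/\cosh2t$. Using $x\le\sinh x\le x\cosh x$, we also have
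$$\sinh^2t-\sinh^2st=\sinh((1+s)t)\sinh((1-s)t)\le(1-s^2)t^2\cosh2t\le\cot^2\vartheta\,\sinh^2(st)\cosh2t.$$
Together these give $\tan^2\varphi\,(\sinh^2t-\sinh^2st)<\sinh^2st$, which rearranges to $\sinh\tau<\sinh st$.

Put $\varepsilon_0=1/(8\cosh t)$. Direct substitution shows that
$$1-\lambda=2\varepsilon\big(\cosh t-\cosh(\tau+\mathrm i\psi)\big) \tag{14}$$
holds at $(\lambda,\varepsilon)=(\lambda_*,\varepsilon_0)$, with $\cos\psi=\cosh\tau/\cosh t$ and $\sin\psi=\pm\cos\varphi\tanh t$ for a suitable sign. For general $(\lambda,\varepsilon)$, equation (14) with $\psi$ real determines $\tau\ge0$ continuously. Hence $\tau\le\bar\tau<st$ on a neighborhood of $(\lambda_*,\varepsilon_0)$, for some $\bar\tau$.

*Spectrum.* For $\varepsilon\le\varepsilon_0$ we have $p_l+q_l\le2\varepsilon\cosh t\le\frac14$, so $W_n$ is a network with eigenvalues at least $\frac12$. On zero-sum vectors within a layer, the eigenvalues of $I-W_n$ are at least $\varepsilon e^{-t}/2$. If $x$ is constant on layers, put $v_l=e^{tl}(x_l-x_n)$, so that $v_n=0$. The triangle inequality in $\ell_2$ gives
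$$x^\top(I-W_n)x=\varepsilon e^t\sum_{l<n}(v_l-e^{-t}v_{l+1})^2\ge2\varepsilon(\cosh t-1)\sum_lv_l^2\ge\varepsilon(\cosh t-1)\sum_lN_l(x_l-x_n)^2.$$
So the spectral gap is at least $\min\{\varepsilon e^{-t}/2,\ \varepsilon(\cosh t-1)\}$. At $\varepsilon_0$ the first number exceeds $1/60$, because $\cosh t<\sqrt2$. The second is at least $\tanh^2t/16\ge\zeta/4$. Both exceed $\delta\ge1-\gamma$, so $W_n\in\mathcal N_\gamma$ for all $\varepsilon\le\varepsilon_0$ close to $\varepsilon_0$.

*Resolvent.* Set $x_0=1$ and solve $(1-\lambda)x_l=p_l(x_l-x_{l+1})+q_l(x_l-x_{l-1})$ forward, using the coefficients of (12) with $n=\infty$. These coefficients converge. By (14), the limiting recursion has characteristic roots $e^{-t\pm(\tau+\mathrm i\psi)}$. The limiting $2\times2$ transition matrix has norm arbitrarily close to its spectral radius in a suitable norm, so $|x_l|\le e^{-(t-\bar\tau)l+o(l)}$.

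On $W_n$, the vector with layer values $x_0,\dots,x_n$ satisfies $(W_n-\lambda I)x=R_n\mathbf 1_n$ with $|R_n|=O(|x_n|+|x_{n-1}|)$. Since $\lambda\notin\Sigma$, the matrix is invertible, and the entry to be bounded equals $1/R_n$. ∎

### C.3 From a complex instability to a large variance

**Lemma 10.** *If $\lambda_*$ satisfies (13) and $u(\lambda_*)>0$, then $\chi>1-s$.*

**Proof.** *Step 1: choice of $\varepsilon$.* Take the networks of Lemma 9, and let $k_0$ be the first index with $G_{k_0}\not\equiv0$. We choose $\varepsilon$ in the permitted interval so that:

- (a) $G_{k_0}$ vanishes at neither $1-2\varepsilon\cosh t$ nor $1-\varepsilon e^{-t}$;
- (b) for all $n$ and $l\le n$, there is $k$ with $\mathbf e_0^\top G_k(W_n)\mathbf 1_l\ne0$.

Condition (a) excludes finitely many values. For (b), take $k$ with $D=\deg G_k\ge l$. As a polynomial in $\varepsilon$, the quantity in (b) has a coefficient of $\varepsilon^D$ that is a nonzero multiple of $\mathbf e_0^\top\Delta_n^D\mathbf 1_l$. On layers, $\Delta_n$ is tridiagonal with positive diagonal and negative off-diagonal entries. Every walk of length $D$ from $0$ to $l$ therefore contributes with the sign $(-1)^l$, and the coefficient is nonzero. So (b) excludes only countably many values.

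*Step 2: a large gain.* Let $z_*$ be a root of $Q(\cdot,\lambda_*)$ with $|z_*|>1$. By Lemma 8, $Q(z_*,\cdot)$ is not the zero polynomial. By Rouché's theorem, for every $z$ in a small punctured neighborhood $\mathcal Z$ of $z_*$, the polynomial $Q(z,\cdot)$ has a root $\lambda_z\in\mathcal U$. Shrinking $\mathcal Z$, we may assume that $|z|>1$, $Q(z,1)\ne0$ and $P(z,\lambda_z)\ne0$ on $\mathcal Z$. Then $\lambda_z\notin\Sigma$.

Fix $z\in\mathcal Z$ and write $Q(z,\lambda)=(\lambda-\lambda_z)Q_1(\lambda)$. For a polynomial $P_1$ independent of $n$,
$$\mathsf T(z,W_n)Q_1(W_n)=P(z,\lambda_z)(W_n-\lambda_zI)^{-1}+P_1(W_n).$$
Apply $\mathbf e_0^\top(\cdot)\mathbf 1_n$ to both sides. The last term vanishes for large $n$. Let $J$ be the degree of $Q$ in $\lambda$. The vector $Q_1(W_n)\mathbf 1_n$ is a combination of $\mathbf 1_n,\dots,\mathbf 1_{n-J}$ with coefficients bounded in $n$. Lemma 9 thus gives
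$$\max_{0\le j\le J}\big|\mathbf e_0^\top\mathsf T(z,W_n)\mathbf 1_{n-j}\big|\ge e^{(t-\bar\tau)n-o(n)}. \tag{15}$$

*Step 3: turning noise into a drift.* Fix $\rho'\in(\rho,1)$ and let
$$\Gamma=\sum_k\rho'^{-k}\big(\sup_\Sigma|H_k|+\sup_\Sigma|G_k|\big)<\infty,\qquad\eta=\min\{L-\mu,\,1/(2\Gamma)\}.$$
For $0\le j\le J<n$, let $S$ be layer $n-j$. Take $f_i(x)=\frac\mu2x^2+\frac\eta2x_+^2$ for $i\in S$ and $f_i(x)=\frac\mu2x^2$ otherwise. These functions lie in $\mathcal S_{\mu,L}$. In (10), $e_i^{(k)}$ is now $w_i^{(k)}$, plus $\eta(y_i^{(k)})_+$ when $i\in S$.

Compare two runs with realized noise sequences $w$ and $\tilde w$. Applying Young's convolution inequality to (10) and using $\eta\Gamma\le\frac12$, we get, for every horizon $k'$,
$$\sum_{k\le k'}\rho'^{-k}\big(\|x^{(k)}-\tilde x^{(k)}\|+\|y^{(k)}-\tilde y^{(k)}\|\big)\le2\Gamma\sum_{k<k'}\rho'^{-k}\|w^{(k)}-\tilde w^{(k)}\|. \tag{16}$$

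Consider a single *burst*: at time $0$ the agents of $S$ receive independent $\mathcal N(0,\sigma^2)$ noise, and there is no other noise. Let $X_k$ be the resulting output of the root. By symmetry, $\bar e_k=\eta\,\mathbb E(y_i^{(k)})_+$ is the same for all $i\in S$. Thus $\bar e_k\le\eta\,\mathbb E\|y^{(k)}\|/\sqrt{|S|}$, and (16) with $\tilde w=0$ gives $\sum_k\bar e_k\le\sigma$.

The vector $y^{(k_0)}=G_{k_0}(W_n)w^{(0)}$ is Gaussian. The zero-sum part of $w^{(0)}$ is an eigenvector of $W_n$ and is independent of the remaining part. Therefore
$$\bar e_{k_0}\ge\frac{\eta\sigma}{\sqrt{2\pi}}\,\big|G_{k_0}(1-p_{n-j}-q_{n-j})\big|\sqrt{1-1/|S|}.$$
By (a), this stays bounded away from zero as $n\to\infty$.

The functions $\hat e_{n,j}(z)=\sum_k\bar e_kz^{-k}$ are analytic and bounded by $\sigma$ on $|z|>1$. By Montel's theorem, they converge along a common subsequence of $n$ for $j=0,\dots,J$. The bound on $\bar e_{k_0}$ shows that no limit is identically zero. Choose $z\in\mathcal Z$ at which none of the limits vanishes. Taking expectations in (10) gives
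$$\sum_k(\mathbb EX_k)z^{-k}=\hat e_{n,j}(z)\;\mathbf e_0^\top\mathsf T(z,W_n)\mathbf 1_{n-j}.$$
Since $|z|>1$, it follows from (15) that along the subsequence there are $j$ and $k$, depending on $n$, with
$$|\mathbb EX_k|\ge\sigma e^{(t-\bar\tau)n-o(n)}. \tag{17}$$

*Step 4: turning the drift into variance.* Fix such $n,j,k$. By (b), there is a first index $k_1$ with $\mathbf e_0^\top G_{k_1}(W_n)\mathbf 1_{n-j}\ne0$. Define an *episode* as follows. At its start, the root receives noise $\pm\sigma'$ with a fair random sign, where $0<\sigma'\le\sigma$. After $k_1$ iterations, each agent of $S$ receives independent $\mathcal N(0,\sigma^2)$ noise if its own query point is positive, and no noise otherwise. This satisfies Assumption 1.

Suppose the episode starts from the zero state. By symmetry, the agents of $S$ share one query value up to time $k_1$. That value is zero before time $k_1$, and at time $k_1$ it is a nonzero multiple of the root's noise. So with probability $\frac12$ a full burst occurs, and otherwise no agent of $S$ receives noise.

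By (16), as $\sigma'\to0$ the root's output at time $k_1+k$ tends in $L^2$ to $X_k$ times an independent Bernoulli$(\frac12)$ variable. This product has variance $\frac12\mathbb EX_k^2-\frac14(\mathbb EX_k)^2\ge\frac14(\mathbb EX_k)^2$. Fix $\sigma'$ so that the variance is at least $\frac18(\mathbb EX_k)^2$.

Now repeat the episode with fresh seeds, at starting times whose gaps tend to infinity. Compare this run, during a given episode, with the run in which all earlier episodes are deleted. By (16), the query points at the burst time differ by $o(1)$ in $L^2$. With probability tending to one, the same agents therefore receive noise in both runs. Applying (16) again, the outputs differ by $o(1)$ in $L^2$. The limit superior of the root's variance is thus at least $\frac18(\mathbb EX_k)^2$.

Since $W_n$ has $O(e^{2tn})$ agents, (17) gives $\chi\ge1-\bar\tau/t>1-s$. ∎

### C.4 Completing the proof of Theorem 4

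Use the variable $D=1-\lambda$. The conditions $|\varphi|<\vartheta$ and $0<\zeta<\sin(\vartheta-|\varphi|)/(8\sin\vartheta)$ on $D=\zeta e^{\mathrm i\varphi}$ describe a convex lens. Its vertices are $0$ and $\frac18$, and its two circular arcs meet the chord at angle $\vartheta$. Shrink it about the vertex $\frac18$ to a lens $\Omega$ with vertices $4\delta$ and $\frac18$. Every point of $\Omega$ satisfies (13). Since $\chi\le1-s$, Lemma 10 and continuity give $u\le0$ for $D\in\overline\Omega$.

The function
$$v=\Big(\frac{4\delta-D}{1/8-D}\Big)^{\theta}$$
maps the exterior of $\overline\Omega$ conformally onto the right half-plane and sends $\infty$ to $1$. Hence $g=\log|(1+v)/(1-v)|$ is positive and harmonic outside $\overline\Omega$. It vanishes on $\partial\Omega$ and equals $\log|\lambda|+O(1)$ at infinity. By Lemma 8, $u-Kg$ is bounded above near infinity. The maximum principle therefore gives $u\le Kg$ outside $\overline\Omega$.

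On the disc $|\lambda-\gamma|\le2\delta$ we have $|4\delta-D|\le6\delta$ and $|\frac18-D|\ge\frac19$. At points of this disc outside $\overline\Omega$, it follows that $|v|\le(54\delta)^\theta\le\frac12$ and $g\le2.2|v|\le120\delta^\theta$. So $u\le120K\delta^\theta$ on the whole disc.

By Lemma 8, $u\le\log\rho$ on the radius $[\gamma-2\delta,\gamma]$. The point $\lambda_0=\gamma+\delta$ is the midpoint of the opposite radius. Fact (F2) gives
$$0\le u(\lambda_0)\le\tfrac15\log\rho+\tfrac45\cdot120K\delta^\theta.$$
Therefore $1-\rho\le\log(1/\rho)\le480K\delta^\theta$. ∎

## Appendix D. Proofs of Main Results in Section 4

### D.1 Proof of Theorem 5

Fix an agent $i$ and use the inner product of Lemma 7. For sequences that vanish at negative times, define
$$\langle u,v\rangle_n=\sum_{k=0}^nr^{-k}\langle u_k,v_k\rangle_h.$$
A polynomial in $z$ acts on such sequences with $z$ as the unit delay. The delay has norm at most $r^{-1/2}$.

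*Step 1: the error recursion.* For $k\ge0$ let $\tilde y_k=y^{(k)}-x^\infty$. For each agent $j$ let
$$\Phi_j(y)=\alpha\big[f_j(x_j^\infty+y)-f_j(x_j^\infty)-\langle\nabla f_j(x_j^\infty),y\rangle\big]-\tfrac m2\|y\|^2.$$
This function is convex and $1$-smooth, with minimum value $0$ at $0$. Put
$$g'_k=\mathcal B\tilde y_k,\qquad g''_k=\big(\nabla\Phi_j(\tilde y_{k,j})\big)_j,\qquad g=g'+g''.$$
By (3) and (7),
$$U_k:=x^{(k+1)}-x^\infty+c\alpha w^{(k)}=\bar b\,\tilde y_k-cg_k.$$
Substituting the formula for $y^{(k)}$ gives $(1-rz)M(z)U=-cg+e$, where
$$e_k=-c\alpha\sum_{j\le k}b_jw^{(k-j)}-\Big(\sum_{j>k}b_j\Big)x^\infty.$$
Thus $V=M(z)U$ satisfies
$$V_k+cg_k=rV_{k-1}+e_k. \tag{18}$$

*Step 2: a positivity estimate.* We claim that
$$\langle g,V\rangle_n\ge-\tfrac c2\|g\|_n^2. \tag{19}$$
Both sides depend only on $\tilde y_0,\dots,\tilde y_n$. We may therefore set $\tilde y_k=0$, and so $g_k=0$, for $k>n$. Write $\hat u(z)=\sum_ku_kz^k$, and let $\oint$ denote the average over the circle $|z|=r^{-1/2}$. On this circle $\Lambda(M)>0$. Parseval's identity and (8) give
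$$\langle g',M\tilde y\rangle_n\ge\oint\Lambda(M)\operatorname{Re}\langle\mathcal B\hat{\tilde y},\hat{\tilde y}\rangle_h\ge\frac13\oint\Lambda(M)\|\hat g'\|_h^2. \tag{20}$$

For the nonlinear part, put $q=\tilde y-g''$ and
$$\Psi_k=\sum_jh_j^s\Big(\Phi_j(\tilde y_{k,j})-\tfrac12\|g''_{k,j}\|^2\Big).$$
By (F3), $\Psi_k\ge0$ and $\langle g''_k,q_k-q_l\rangle_h\ge\Psi_k-\Psi_l$ for all $l$. This includes $l<0$, where $q_l=0$ and $\Psi_l=0$. Since
$$(Mq)_k=\Big(1-\sum_{j\le T}a_jr^j\Big)q_k+\sum_{j\le T}a_jr^j(q_k-q_{k-j}),$$
we obtain $\langle g''_k,(Mq)_k\rangle_h\ge\Psi_k-\sum_{j\le T}a_jr^j\Psi_{k-j}$. Multiply by $r^{-k}$ and sum over $k\le n$. As $\sum_ja_j\le1$, the result is $\langle g'',Mq\rangle_n\ge0$. Hence
$$\langle g'',M\tilde y\rangle_n\ge\oint\operatorname{Re}M\,\|\hat g''\|_h^2\ge\oint\Lambda(M)\|\hat g''\|_h^2. \tag{21}$$

Add (20) and (21), and use $\frac13\|a\|^2+\|b\|^2\ge\frac14\|a+b\|^2$ and $\bar b\ge\frac12$. This yields
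$$\langle g,V\rangle_n=\bar b\,\langle g,M\tilde y\rangle_n-c\langle g,Mg\rangle_n\ge\oint\Big(\frac{\Lambda(M)}8-c\operatorname{Re}M\Big)\|\hat g\|_h^2.$$
By (6) and $c\le c_s$, the bracket is at least $-c/2$. This proves (19).

*Step 3: conclusion.* By (19) and (18),
$$\|V\|_n\le\|V+cg\|_n\le\sqrt r\,\|V\|_n+\|e\|_n.$$
Also $\|V\|_n\ge(1-\sum_{j\le T}a_jr^{j/2})\|U\|_n\ge(1-\sqrt r)^\nu\|U\|_n$. Hence
$$\|U\|_n\le(1-\sqrt r)^{-1-\nu}\|e\|_n\le\frac{16}{c_sm}\|e\|_n.$$
The definition of the $b_j$ gives $\sum_j|b_j|r^{-j}\le3$, so
$$\|e\|_n\le3\alpha\|w\|_n+3(1-r)^{-1/2}\|x^\infty\|_h.$$
Moreover,
$$r^{-n/2}\|x^{(n+1)}-x^\infty\|_h\le\|U\|_n+\alpha\|w\|_n,\qquad\mathbb E\|w\|_n^2\le\frac{\sigma^2r^{-n}}{1-r}\sum_jh_j^s.$$
Since $1-r\ge c_sm/4$ and $r\ge\frac12$, these estimates give, for a constant $C'_s$ depending only on $s$ and all $k\ge1$,
$$\mathbb E\|x^{(k)}-x^\infty\|_h^2\le\frac{C'_s}{m^3}\Big(r^k\|x^\infty\|_h^2+\alpha^2\sigma^2\sum_jh_j^s\Big). \tag{22}$$
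The left side is at least $h_i^s\,\mathbb E\|x_i^{(k)}-x_i^\infty\|^2$. The bound $\sum_jh_j^s\le\frac2mN^{1-s}h_i^s$ of Lemma 7 now proves the first claim.

The derivation of (22) used only (8) and the fact that the inner product is a weighted sum over agents. Both also hold for the Euclidean inner product, which proves the second claim. Finally, $y^{(k)}$ is a fixed affine combination of $T+1$ iterates, and $\|x^\infty\|\le\|b\|/\mu$ for the objectives of Definition 1. So the method has rate $\sqrt r$. ∎

### D.2 Proof of Corollary 6

The upper bound is Theorem 4 with $\gamma=1$ and $K=1$. For $s<1$, the lower bound follows from Theorem 5, since $1-\sqrt r\ge\frac12(1-r)\ge\frac{c_s}8(\alpha\mu)^{\theta(s)}$. For $s=1$, D-SG has rate $1-\alpha\mu$ on $\mathcal N_1$, and its worst-agent variance is bounded by Proposition 2. ∎
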